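# A Short Convergence Proof for the Minimum Norm Wavelet Fit of Additive Models

Claude

*Autonomous unpublished manuscript*

The AMlet$^*$ algorithm of Sardy and Tseng solves a sequence of Tikhonov-regularized problems approximately. Their main theorem says that the output converges to the minimum $\ell_2$ norm solution of an $\ell_1$ penalized least squares problem, provided the regularization parameter tends to zero and the tolerance tends to zero faster. The theorem is proved here in full from the compactness of a sphere and one comparison of slopes. The proof needs no exact regularized solutions, no bound on the iterates, no cluster points and no strong convexity.

The argument is then applied to GAMlet$^*$, under a weaker stopping rule than the original one, when the negative log-likelihood is convex and lower semicontinuous and the estimate exists.

**Key Words:** (Generalized) additive models; Convex programming; Minimum norm solution; Subgradient; Tikhonov regularization; Wavelet.

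## 1 Introduction

An additive model explains $N$ responses $Y=(Y_1,\ldots,Y_N)$ by a sum of $Q$ univariate functions, one for each covariate. Sardy and Tseng (2004) expand each function in a wavelet basis and estimate the coefficient vector $\alpha$ by minimizing a convex cost $C(\alpha)$. Because the minimizer is not unique, they select the one of least norm, $\alpha^*$. Throughout, $\|\cdot\|$ is the Euclidean norm, a prime marks a transpose, and $(u,v)$ is the column obtained by stacking $u$ on $v$.

To compute $\alpha^*$, they minimize $C(\alpha)+\epsilon_k\|\alpha\|^2$ approximately for $k=1,2,\ldots$, stopping at a point $\alpha_k$ where a subgradient meets a tolerance $\delta_k$. Their Theorem 1 states that $\alpha_k\to\alpha^*$ if $\epsilon_k\to0$ and $\delta_k/\epsilon_k\to0$. The proofs known to us follow one of two approaches:

- The *path* approach compares $\alpha_k$ with the exact regularized solution. Convergence of the exact solutions is classical (Browder, 1966). Qu, Staudigl, and Peypouquet (2026, Lemma 3.2) give a recent account, Tibshirani (2013) treats the $\ell_1$ penalized case, and Tossings (1994) studies perturbed versions of the method. Appendix A of Sardy and Tseng (2004) takes this approach, and has two sequences to control.

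- The *monotonicity* approach removes the gradient of the quadratic term from the residual and works with the resulting subgradient of $C$. It is used in Appendix B of Sardy and Tseng (2004). The exact solutions are avoided, but a quadratic inequality must be solved to keep the iterates bounded.

Both approaches first bound a sequence and then identify its cluster points by two passages to the limit.

In this paper, we dispense with both stages. We show that, outside any fixed sphere around $\alpha^*$, every subgradient of the regularized cost has norm at least a constant times $\epsilon$ once $\epsilon$ is small. The algorithm is therefore eventually unable to stop there.

The tools are not new. Confining the minimizer of a convex function by inspecting a sphere is the device of Hjort and Pollard (1993, Lemma 2). Dividing the excess cost by $\epsilon$ is standard in the study of viscosity solutions (Attouch, 1996), and the nested covering we use is the one in Dini's theorem. Our contribution is to combine them into a direct proof for approximate solutions. None of these results is invoked in the proofs.

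Section 2 recalls the shortest earlier arguments for comparison. Section 3 defines AMlet$^*$ and states the theorem, and Section 4 does the same for GAMlet$^*$. Section 5 shows that the condition on the tolerances is necessary when $Q\ge2$, and Section 6 concludes. The two convergence proofs are in the Appendix.

## 2 Review of Tikhonov regularization

Let $r_k$ be a subgradient of $C+\epsilon_k\|\cdot\|^2$ at $\alpha_k$, with $\epsilon_k\to0$ and $\|r_k\|/\epsilon_k\to0$. In its shortest form, the monotonicity approach observes that $r_k-2\epsilon_k\alpha_k$ is a subgradient of $C$, so that

$$0\le C(\alpha_k)-C(\alpha^*)\le(r_k-2\epsilon_k\alpha_k)'(\alpha_k-\alpha^*).\tag{1}$$

This inequality is then used three times. Read as a quadratic inequality in $\alpha_k$, it shows that the sequence is bounded. Taken along a convergent subsequence, it shows that the limit $\bar\alpha$ minimizes $C$. Divided by $\epsilon_k$ and taken along the subsequence again, it gives $\bar\alpha'(\bar\alpha-\alpha^*)\le0$, whence $\|\bar\alpha\|\le\|\alpha^*\|$ and $\bar\alpha=\alpha^*$. Finally, a bounded sequence with a single cluster point converges.

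In its shortest form, the path approach uses strong convexity to obtain $\|\alpha_k-\alpha_k^*\|\le\|r_k\|/(2\epsilon_k)$, where $\alpha_k^*$ is the exact regularized solution. It remains to prove $\alpha_k^*\to\alpha^*$, which again takes a bound and two passages to the limit.

Table 1 makes precise the sense in which the present proof is simpler. All four proofs use convexity and compactness.

Table 1: Further ingredients of the convergence proofs.

| Proof | Exact solutions $\alpha_k^*$ | Gradient or strong convexity of the regularizer | Bound on a sequence | Limits along subsequences |
|---|---|---|---|---|
| Sardy and Tseng, Appendix A | yes | no | yes | yes |
| Path, shortest form | yes | yes | yes | yes |
| Monotonicity, shortest form | no | yes | yes | yes |
| Appendix A below | no | no | no | no |

## 3 AMlet

### 3.1 Definition

Let $\bar\Phi$ be the concatenation of $Q$ orthonormal $N\times N$ wavelet matrices, each with its rows permuted according to one covariate, so that $\bar\Phi\bar\Phi'=QI$. We arrange its columns as $[\bar\Phi_0\ \bar\Psi]$ and write $\alpha=(\beta,\gamma)$, where $\beta$ holds the approximation coefficients and $\gamma\in\mathbb R^M$ the fine scale coefficients. The subscript $[q]$ selects the entries belonging to the $q$th covariate.

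Given smoothing parameters $\lambda_1,\ldots,\lambda_Q\ge0$, not necessarily equal, put $w_p=\lambda_q$ when $\gamma_p$ belongs to the $q$th covariate. The AMlet cost is

$$C(\alpha)=\frac12\|Y-\bar\Phi\alpha\|^2+\sum_{p=1}^Mw_p|\gamma_p|.\tag{2}$$

It attains its minimum, being a continuous coercive function of the vector $(\bar\Phi\alpha,\operatorname{diag}(w)\gamma)$, which ranges over a linear subspace. The minimizers form a closed convex set, and the AMlet$^*$ estimate $\alpha^*$ is its unique point of least norm. In other words, every $\alpha\ne\alpha^*$ satisfies

$$C(\alpha)>C(\alpha^*),\qquad\text{or}\qquad C(\alpha)=C(\alpha^*)\ \text{ and }\ \|\alpha\|^2>\|\alpha^*\|^2.\tag{3}$$

### 3.2 Convergence of the AMlet$^*$ algorithm

For $\epsilon>0$, the regularized cost is

$$F_\epsilon(\alpha)=C(\alpha)+\epsilon\|\alpha\|^2.\tag{4}$$

The algorithm monitors its smallest subgradient,

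$$r(\alpha;\epsilon)=\bar\Phi'(\bar\Phi\alpha-Y)+2\epsilon\alpha+(0,\xi).\tag{5}$$

Here $\xi_p=w_p\operatorname{sign}(\gamma_p)$ if $\gamma_p\ne0$. Otherwise $\xi_p$ is the point of $[-w_p,w_p]$ that brings the corresponding entry of (5) closest to zero. We need only the subgradient inequality

$$F_\epsilon(\alpha)-F_\epsilon(\tilde\alpha)\le r(\alpha;\epsilon)'(\alpha-\tilde\alpha)\qquad\text{for all }\alpha,\tilde\alpha,\tag{6}$$

which is the sum of the tangent inequality for the quadratic part and the inequalities $w_p|\gamma_p|-w_p|\tilde\gamma_p|\le\xi_p(\gamma_p-\tilde\gamma_p)$.

At stage $k$, block coordinate relaxation is run on $F_{\epsilon_k}$. A point $\alpha_k$, with residual $r_k=r(\alpha_k;\epsilon_k)$, is accepted when

$$\max_q\|(r_k)_{[q]}\|\cdot\sum_{q=1}^Q\|(\alpha_k)_{[q]}\|\le\delta_k\qquad\text{and}\qquad\max_q\|(r_k)_{[q]}\|\le\delta_k.\tag{7}$$

The following statement contains Theorem 1 of Sardy and Tseng (2004). It does not need the first test in (7), and it does not depend on how the points are found.

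**Theorem 1:** Let $\epsilon_k>0$ and $\delta_k\ge0$ satisfy

$$\epsilon_k\to0\qquad\text{and}\qquad\delta_k/\epsilon_k\to0.\tag{8}$$

Then every sequence $\{\alpha_k\}$ that passes the second test in (7) converges to $\alpha^*$, the minimizer of (2) of least $\ell_2$ norm.

**Proof:** Given in Appendix A.

## 4 GAMlet

### 4.1 Definition

For generalized additive models, the squared error gives way to a negative log-likelihood $L(\eta)=-l(\eta;Y)$, set equal to $+\infty$ outside its domain:

$$C(\alpha)=L(\bar\Phi\alpha)+\sum_{p=1}^Mw_p|\gamma_p|.\tag{9}$$

We assume that $L$ is convex and lower semicontinuous, as it is for Gaussian data and for Poisson data with the log or identity link. We also assume that (9) attains a finite minimum. The minimizers then form a closed convex set. Its point of least norm is the GAMlet$^*$ estimate $\alpha^*$, and (3) holds again.

### 4.2 Convergence of the GAMlet$^*$ algorithm

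Define $F_\epsilon$ by (4) with the cost (9). At stage $k$, Sardy and Tseng (2004, Appendix B) apply an interior point method to $F_{\epsilon_k/2}$. We follow the sign conventions of their convergence proof.

The method produces $\beta$, a dual vector $y\in\mathbb R^N$, and nonnegative vectors $x=(x_+,x_-)$ and $z=(z_+,z_-)$ in $\mathbb R^{2M}$. Its output is $\alpha_k=(\beta,\gamma)$ with $\gamma=x_--x_+$, where $L$ is finite and differentiable at $\bar\Phi\alpha_k$. The residuals are

$$r_0=y-\nabla L(\bar\Phi\alpha_k),\qquad r_\beta=-\bar\Phi_0'y-\epsilon_k\beta,\qquad r_\pm=w\mp(\bar\Psi'y+\epsilon_k\gamma)-z_\pm.\tag{10}$$

We accept the output when

$$\max\{\|r_0\|,\ \|r_\beta\|,\ \|r_+\|,\ \|r_-\|,\ x'z\}\le\delta_k.\tag{11}$$

The original rule, their (32) and (33), bounds the same residuals by $\delta_k$ in some $\ell_p$ norm. It also requires $x_iz_i\le(1+\theta)\rho$ for all $i$, $\sqrt\rho\le\delta_k$ and $\sqrt\rho\,\|\gamma\|\le\delta_k$, where $\rho$ is the barrier parameter and $\theta$ is a constant. In particular $x'z\le2M(1+\theta)\delta_k^2$. Hence the original rule implies (11) once $\delta_k$ is multiplied by a constant, which does not affect (8).

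**Theorem 2:** Suppose that $L$ is convex and lower semicontinuous, that (9) attains a finite minimum, and that (8) holds. Then every sequence of outputs $\{\alpha_k\}$ as above that satisfies (11) converges to the GAMlet$^*$ estimate $\alpha^*$.

**Proof:** Given in Appendix B.

## 5 Selection of the tolerances

We return to AMlet. When $Q\ge2$, the columns of $\bar\Phi_0$ are linearly dependent, since the approximation wavelets of each covariate reproduce the constants. The ratio condition in (8) then cannot be relaxed.

**Proposition 1:** Suppose that $\bar\Phi_0$ has linearly dependent columns, that $\epsilon_k\to0$, and that $\delta_k/\epsilon_k\not\to0$. Then some sequence passes both tests in (7) and does not converge to $\alpha^*$.

**Proof:** Let $\alpha_k^*$ minimize the continuous coercive function $F_{\epsilon_k}$. Its residual is zero, so $\alpha_k^*\to\alpha^*$ by Theorem 1 with zero tolerances. Choose $K$ with $\sqrt Q(\|\alpha_k^*\|+1)\le K$ for all $k$, and a unit vector $v=(v_0,0)$ with $\bar\Phi_0v_0=0$. Put

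$$\alpha_k=\alpha_k^*+t_kv,\qquad t_k=\min\{1,\ \delta_k/(2K\epsilon_k)\}.$$

The shift changes neither $\bar\Phi\alpha$ nor $\gamma$, so (5) gives $r_k=2\epsilon_kt_kv$ and $\|r_k\|\le\delta_k/K$. Since $K\ge1$ and $\sum_q\|(\alpha_k)_{[q]}\|\le K$, both tests hold. But $t_k\not\to0$, so $\alpha_k\not\to\alpha^*$. □

## 6 Conclusion

The convergence of AMlet$^*$ comes down to a comparison of two slopes. Outside a sphere around $\alpha^*$, the regularized cost has slope at least of order $\epsilon_k$, whereas the algorithm stops only where the slope is at most of order $\delta_k$. This also explains the condition $\delta_k/\epsilon_k\to0$.

Appendix A uses nothing about $\|\cdot\|^2$ except its convexity, its continuity and (3). It therefore applies unchanged to any finite convex regularizer $R$ with a unique minimizer among the minimizers of $C$, when $r_k$ is a subgradient of $C+\epsilon_kR$. Such an $R$ need not be smooth, coercive or bounded below. The argument does require finite dimension and, like the original one, it gives no rate of convergence.

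## A Convergence proof for AMlet$^*$

Fix $\tau>0$, let $S$ be the sphere with center $\alpha^*$ and radius $\tau$, and consider the convex functions

$$G_\epsilon(\alpha)=\frac{F_\epsilon(\alpha)-F_\epsilon(\alpha^*)}{\epsilon}=\frac{C(\alpha)-C(\alpha^*)}{\epsilon}+\|\alpha\|^2-\|\alpha^*\|^2.$$

They vanish at $\alpha^*$. By (3), they can only grow as $\epsilon$ decreases to zero, and they eventually become positive at every other point. The nested open sets $\{G_\epsilon>\epsilon\}$ therefore cover $S$, and by compactness a single one does: $G_m>m$ on $S$ for some $m>0$.

Suppose that $\epsilon_k\le m$ and $\|\alpha_k-\alpha^*\|\ge\tau$, and let $b$ be the point where the segment from $\alpha^*$ to $\alpha_k$ meets $S$. Then

$$\frac m\tau<\frac{G_{\epsilon_k}(b)}{\tau}\le\frac{G_{\epsilon_k}(\alpha_k)}{\|\alpha_k-\alpha^*\|}\le\frac{\|r_k\|}{\epsilon_k}\le\sqrt Q\,\frac{\delta_k}{\epsilon_k}.\tag{12}$$

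The four steps use, in order, $G_{\epsilon_k}\ge G_m$, convexity along the segment, (6) with the Cauchy–Schwarz inequality, and the second test in (7). By (8), the chain (12) can hold for only finitely many $k$. Since $\epsilon_k\le m$ eventually, $\|\alpha_k-\alpha^*\|<\tau$ for all large $k$. □

## B Convergence proof for GAMlet$^*$

We only need a substitute for (6). Fix $k$ and put $d=\|\alpha_k-\alpha^*\|$ and $s=\bar\Psi'y+\epsilon_k\gamma$. Write $u^+$ and $u^-$ for the componentwise positive and negative parts of a vector $u$. By (10), $w+s=z_-+r_-$ and $w-s=z_++r_+$. Hence $F_{\epsilon_k/2}(\tilde\alpha)=f(\tilde\alpha)+g(\tilde\gamma)$ for every $\tilde\alpha=(\tilde\beta,\tilde\gamma)$, where

$$\begin{aligned}
f(\tilde\alpha)&=L(\bar\Phi\tilde\alpha)+\frac{\epsilon_k}2\|\tilde\alpha\|^2-s'\tilde\gamma,\\
g(\tilde\gamma)&=(z_-+r_-)'\tilde\gamma^++(z_++r_+)'\tilde\gamma^-.
\end{aligned}$$

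The function $f$ is convex, and (10) gives $\nabla f(\alpha_k)=-(r_\beta,0)-\bar\Phi'r_0$. Using (11) and $\bar\Phi\bar\Phi'=QI$, we obtain

$$f(\alpha_k)-f(\alpha^*)\le(1+\sqrt Q)\,\delta_kd.$$

Next, $z\ge0$, $\gamma^+\le x_-$ and $\gamma^-\le x_+$, and taking positive or negative parts does not increase distances. Thus

$$g(\gamma)-g(\gamma^*)\le x'z+(\|r_-\|+\|r_+\|)\,d\le\delta_k+2\delta_kd.$$

Adding the two bounds yields

$$F_{\epsilon_k/2}(\alpha_k)-F_{\epsilon_k/2}(\alpha^*)\le\delta_k\{1+(3+\sqrt Q)\,d\}.\tag{13}$$

Now fix $\tau>0$ and choose $m$ as in Appendix A. This is possible because (3) holds and the sets $\{G_\epsilon>\epsilon\}$ are open by lower semicontinuity. If $\epsilon_k/2\le m$ and $d\ge\tau$, the first two steps of (12), followed by (13), give

$$\frac m\tau<\frac{G_{\epsilon_k/2}(\alpha_k)}{d}\le\frac{2\delta_k}{\epsilon_k}\Big(\frac1\tau+3+\sqrt Q\Big).$$

By (8), this can hold for only finitely many $k$, so $\|\alpha_k-\alpha^*\|<\tau$ for all large $k$. □
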